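\documentclass[11pt, letterpaper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[margin = 1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}

\title{Sleeping is Simple: A Short Proof that MIS has\\ $O(1)$ Expected Node-averaged Awake Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the sleeping model of distributed computing, a node pays only for the rounds in which it is awake. Chatterjee, Gmyr, and Pandurangan (PODC 2020) showed that a maximal independent set (MIS) of any $n$-node graph can be computed with $O(1)$ expected node-averaged awake complexity and, with high probability, $O(\log n)$ worst-case awake complexity and $O(\log^{3.41} n)$ rounds. Ghaffari and Portmann (SPAA 2022) gave a shorter proof and reduced the number of rounds to $O(\log n)$. Both proofs rely on the Fischer--Noever analysis of randomized greedy MIS.

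We prove the theorem of Chatterjee, Gmyr, and Pandurangan in about a page, using nothing beyond Markov's inequality and the union bound. We work in their model: the network is synchronous, and the nodes start together and know $n$. Our algorithm repeats a single phase, sends one-bit messages, and never errs. Every node is awake for $O(1)$ rounds in expectation. With high probability, no node is awake for more than $O(\log n)$ rounds and all nodes finish within $O(\log^2 n)$ rounds. The analysis rests on one injection, which wakes a single node one round earlier.
\end{abstract}

\section{Introduction}

A \emph{maximal independent set} (MIS) of a graph is a set of pairwise non-adjacent nodes such that every other node has a neighbor in the set. Finding one is a basic symmetry-breaking task in networks. The classical randomized algorithms of Luby~\cite{Luby} and of Alon, Babai, and Itai~\cite{ABI} do so in $O(\log n)$ rounds with high probability.\footnote{Here ``with high probability'' (whp) means with probability at least $1 - n^{-\gamma}$, where $\gamma > 1$ is any fixed constant, on which the $O(\cdot)$ may depend. We assume $n \ge 2$. Logarithms are to base $2$ unless indicated.}

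\subsection{Energy and the Sleeping Model}

A battery-powered node spends energy whenever its radio is on, even if it only listens. For this reason Chatterjee, Gmyr, and Pandurangan~\cite{CGP} proposed the \emph{sleeping model}, in which a node may switch itself off and is charged only for its awake rounds. Their main theorem says that an MIS can be found in polylogarithmic time at constant expected cost per node. Sleep is essential here. If all rounds are charged, the node-averaged cost of MIS is $\Omega(\sqrt{\log n / \log\log n})$~\cite{BGKO}.

\subsection{Model and Complexity Measures} \label{sec:model}

We use the model of~\cite{CGP}.

\paragraph{Sleeping Model.}
The network is an arbitrary undirected graph $G = (V, E)$ with $n$ nodes. The nodes know $n$, have private random bits, start together, and operate in synchronous rounds. In each round, an awake node may send $O(\log n)$ bits to each neighbor, and it receives what its neighbors send in that round (the \textsf{Congest} model). A node may go to sleep until a round of its choice. While asleep it does nothing, and messages addressed to it are lost. A node that has terminated takes no further part.

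\paragraph{Complexity Measures.}
Let $A_v$ be the number of rounds in which $v$ is awake, and let $R_v$ be the round in which it terminates. The \emph{node-averaged} and \emph{worst-case awake complexities} are $\frac1n \sum_v A_v$ and $\max_v A_v$. The \emph{node-averaged} and \emph{worst-case round complexities} are $\frac1n \sum_v R_v$ and $\max_v R_v$.

\subsection{Our Contributions}

Constant node-averaged cost is easy to obtain from a phase that costs each node $O(1)$ awake rounds and lets each node finish with constant probability. This raises a question.
\begin{center}
\emph{Is there such a phase for MIS that works directly on every graph and has an elementary analysis?}
\end{center}
We give one, and with it a short, self-contained proof of the main theorem of~\cite{CGP} (their Theorem~2). In the model above, our algorithm never errs and keeps each node awake for at most $17$ rounds in expectation. Whp, it has worst-case awake complexity $O(\log n)$ and takes $O(\log^2 n)$ rounds. See Theorem~\ref{thm:main} and Table~\ref{tab:summary}.

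The contribution is the simplicity of the proof. We do not match the stronger result of Ghaffari and Portmann~\cite{GP}, who need only $O(\log n)$ rounds and bound the node-averaged awake complexity whp.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Chatterjee et al.~\cite{CGP} & Ghaffari--Portmann~\cite{GP} & Algorithm~\ref{alg:mis} \\ \hline
Node-averaged awake & $O(1)$ expected & $O(1)$ whp & $O(1)$ expected \\ \hline
Worst-case awake (whp) & $O(\log n)$ & $O(\log n)$ & $O(\log n)$ \\ \hline
Rounds (whp) & $O(\log^{3.41} n)$ & $O(\log n)$ & $O(\log^2 n)$ \\ \hline
MIS results used & \cite{FN} & \cite{FN, BFS, Luby} & none \\ \hline
\end{tabular}
\caption{Three MIS algorithms with constant node-averaged awake complexity.}
\label{tab:summary}
\end{table}

\subsection{Comparison with Related Work} \label{sec:related}

The algorithm of~\cite{CGP} splits the nodes recursively. Its analysis compares the recursion with greedy MIS and proves a Pruning Lemma by deferred decisions. To reach polylogarithmic time, it cuts the recursion short and applies the theorem of Fischer and Noever~\cite{FN} that parallel randomized greedy MIS takes $O(\log n)$ rounds whp.

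The simplest earlier proof we know of, and the closest to ours, is that of Ghaffari and Portmann~\cite{GP}. Their algorithm has three parts. The first runs greedy MIS on a sample to make the degrees polylogarithmic, using~\cite{FN} and a lemma of Blelloch, Fineman, and Shun~\cite{BFS}. The second repeats a marking procedure, analyzed by an induction that controls all degrees in a shrinking ball around a node. The third is Luby's algorithm. Two features of our algorithm already appear in their second part. One is to repeat a cheap procedure that removes each node with constant probability. The other is to wake nodes at a doubling rate and keep them awake until the procedure ends. We use a different rule for silencing nodes, and its analysis never looks at degrees. As a result we need neither the induction nor the first and third parts. More involved algorithms achieve worst-case awake complexity as low as $O(\log\log n)$~\cite{DMP, GP2}.

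Our other ingredients also have precedents. The ClusterWild!\ algorithm for correlation clustering~\cite{Pan} lets adjacent pivots, chosen at the same time, both remove their neighbors. Khoury and Schild~\cite{KS} group ranks into intervals and keep the candidates that have no candidate neighbor, in a two-round procedure for degree reduction. Geometric and exponential variables are used to make near-ties unlikely in the decompositions of Linial and Saks~\cite{LS} and of Miller, Peng, and Xu~\cite{MPX}. Our injection is in the style of Ta-Shma's proof of the Isolation Lemma~\cite{TaShma}, which shifts the weights of an optimum to make it unique and then recovers the shift from the unique optimum. We have not seen these ideas combined as in Lemma~\ref{lem:key}. Our proof uses no result from any of these papers.

\section{Challenges and High-level Overview}

Suppose the nodes wake up at random times, and each joins the independent set unless an earlier neighbor has done so. This is cheap if the number of awake nodes doubles in every round, since a typical node is then awake only for the last few rounds. The difficulty is that neighbors may wake up together. If such a collision simply cancels both attempts, a dense region stays dense while the wake-up rate keeps growing, and collisions become ever more likely.

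We therefore let colliding nodes silence their later neighbors \emph{anyway}, for the rest of the phase. A node that hears nothing on waking becomes a \emph{candidate} and starts to send. At the end of the phase, the candidates with no candidate neighbor join the MIS.

Every node $v$ is a candidate or has a candidate neighbor. Let $u$ be an earliest such candidate. It may have collided. Had it woken one round sooner, however, it would have silenced its rivals and joined the MIS. This change costs at most a factor of $2$ in probability. It can also be undone, because $u$ is then the \emph{unique} earliest candidate around $v$. Hence $v$ finishes with constant probability.

\section{The Countdown MIS Algorithm} \label{sec:alg}

Let $L = \lceil \log n \rceil + 2$. To draw a \emph{level}, a node tosses a fair coin until it sees heads or has made $L$ tosses. The level is the number of tosses. Level $j$ thus has probability $p_j = 2^{-j}$ for $1 \le j < L$, and $p_L = 2^{1-L}$. In particular,
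\begin{equation} \label{eq:levels}
p_{j+1} \ge \frac{p_j}{2} \quad (1 \le j < L) \qquad\text{and}\qquad p_L \le \frac{1}{2n}.
\end{equation}

After one start-up round, time is divided into \emph{phases} of $L + 2$ rounds. A phase consists of \emph{countdown rounds} numbered $L, L-1, \dots, 1$, then a \emph{test round}, then an \emph{announcement round}. A node is \emph{active} until it terminates. To \emph{beep} is to send one bit to all neighbors.

\begin{algorithm}[ht]
\begin{enumerate}
\item Just before the phase, draw a fresh level $\ell(v)$. Sleep until countdown round $\ell(v)$, and stay awake from that round to the end of the phase.
\item If no neighbor beeps in countdown round $\ell(v)$, become a \emph{candidate} for this phase. A candidate beeps in every later countdown round and in the test round.
\item If $v$ is a candidate and no neighbor beeps in the test round, become a \emph{winner}.
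\item In the announcement round, a winner beeps, joins the output set $M$, and terminates. A node that hears a beep in this round terminates outside $M$.
\end{enumerate}
\caption{One phase of \textsc{CountdownMIS}, as executed by an active node $v$}
\label{alg:mis}
\end{algorithm}

The nodes that beep in countdown round $j$ are exactly the candidates of level greater than $j$. So, within a phase:
\begin{itemize}
\item[(C)] an active node is a candidate if and only if no neighbor of strictly higher level is a candidate;
\item[(W)] a candidate is a winner if and only if no neighbor is a candidate.
\end{itemize}

\section{Analysis}

\subsection{Correctness}

\begin{lemma} \label{lem:correct}
Between phases, $M$ is independent, and the terminated nodes are exactly the nodes of $M$ and their neighbors. In particular, $M$ is an MIS once all nodes have terminated.
\end{lemma}

\begin{proof}
This holds initially. If it holds before a phase, then the winners, being active, have no neighbor in $M$. By (W), no two winners are adjacent. All active nodes are awake in the announcement round, so the nodes that terminate in the phase are exactly the winners and their active neighbors.
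\end{proof}

\subsection{Node-averaged Awake Complexity}

\begin{lemma}[Early Waking Lemma] \label{lem:key}
Whatever happened in earlier phases, a node $v$ that is active at the start of a phase terminates in that phase with probability at least $1/4$.
\end{lemma}

\begin{proof}
Fix the set of active nodes, and let $N[v]$ consist of $v$ and its active neighbors. The phase is determined by the vector $\ell$ of the levels of the active nodes. Let $\Omega$ be the set of vectors in which all levels are less than $L$. By~\eqref{eq:levels} and the union bound, $\Pr[\Omega] \ge 1/2$.

Take $\ell \in \Omega$. By (C), $N[v]$ contains a candidate. Let $u$ be a candidate in $N[v]$ of highest level, with ties broken by a fixed order, and let $j = \ell(u)$. Define $\ell'$ by raising the level of $u$ to $j + 1$ and leaving all other levels unchanged.

Under both $\ell$ and $\ell'$, node $u$ is silent in countdown rounds $L, \dots, j+1$. The two executions therefore have the same beeps in these rounds, and so
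\begin{equation} \label{eq:same}
\text{a node $w \ne u$ of level greater than $j$ is a candidate under $\ell'$ iff it is one under $\ell$.}
\end{equation}

\emph{Under $\ell'$, node $v$ terminates.} Since $u$ is a candidate under $\ell$, none of its neighbors of level greater than $j$ is a candidate under $\ell$. By~\eqref{eq:same}, the same is true under $\ell'$, so $u$ is a candidate under $\ell'$. Its level is now $j+1$, so by (C) its neighbors of level at most $j$ are not candidates either. Thus $u$ is a winner, and $v$ terminates because $u \in N[v]$.

\emph{The map $\ell \mapsto \ell'$ is injective.} By the choice of $u$, the set $N[v]$ has no candidate of level greater than $j$ under $\ell$. By~\eqref{eq:same}, $u$ is then the unique candidate of highest level in $N[v]$ under $\ell'$. So $\ell'$ determines $u$, and lowering the level of $u$ by one recovers $\ell$.

The levels are independent, so~\eqref{eq:levels} gives $\Pr[\ell'] \ge \Pr[\ell]/2$. Hence
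\[
\Pr[\,v \text{ terminates}\,] \;\ge\; \sum_{\ell \in \Omega} \Pr[\ell'] \;\ge\; \frac12 \Pr[\Omega] \;\ge\; \frac14. \qedhere
\]
\end{proof}

Let $T_v$ be the number of phases in which $v$ takes part. For the analysis, let $v$ draw its levels $\ell_1, \ell_2, \dots$ for all phases in advance. Lemma~\ref{lem:key} and Step~1 of the algorithm give, for every integer $k \ge 0$,
\begin{equation} \label{eq:cost}
\Pr[T_v > k] \le (3/4)^k \qquad\text{and}\qquad A_v = 1 + \sum_{i=1}^{T_v} (\ell_i + 2).
\end{equation}

\begin{lemma} \label{lem:average}
Every node $v$ satisfies $\E[A_v] \le 17$.
\end{lemma}

\begin{proof}
We have $\E[\ell_i] \le 2$. The event $T_v \ge i$ depends only on the first $i - 1$ phases, so it is independent of $\ell_i$. By~\eqref{eq:cost},
\[
\E[A_v] \;=\; 1 + \sum_{i \ge 1} \Pr[T_v \ge i] \cdot \E[\ell_i + 2] \;\le\; 1 + 4 \sum_{i \ge 1} (3/4)^{i-1} \;=\; 17. \qedhere
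\]
\end{proof}

\subsection{Worst-case Awake and Round Complexity}

\begin{lemma} \label{lem:worst}
Let $k = \lceil (\gamma + 2) \log_{4/3} n \rceil$. With probability at least $1 - n^{-\gamma}$, every node $v$ satisfies $T_v \le k$ and $A_v \le 6k + 1$.
\end{lemma}

\begin{proof}
Fix $v$. A level is a truncated geometric variable, so $\E[(4/3)^{\ell_i}] \le \sum_{j \ge 1} 2^{-j} (4/3)^j = 2$. By independence and Markov's inequality,
\[
\Pr[\ell_1 + \dots + \ell_k > 4k] \;\le\; 2^k (3/4)^{4k} \;\le\; (3/4)^k .
\]
Together with~\eqref{eq:cost}, this shows that $T_v \le k$ and $A_v \le 1 + 4k + 2k$, except with probability $2(3/4)^k \le 2n^{-\gamma-2}$. A union bound over the $n \ge 2$ nodes completes the proof.
\end{proof}

The first $k$ phases end after $1 + k(L+2) = O(\log^2 n)$ rounds, and by~\eqref{eq:cost} all nodes terminate with probability~$1$. Lemmas~\ref{lem:correct}, \ref{lem:average}, and~\ref{lem:worst} therefore prove the following theorem, which contains Theorem~2 of~\cite{CGP}.

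\begin{theorem} \label{thm:main}
In the sleeping model of Section~\ref{sec:model} (synchronous rounds, common start, $n$ known), \textsc{CountdownMIS} is a Las Vegas algorithm that computes an MIS of any $n$-node graph with one-bit messages. It has
\begin{itemize}
\item $O(1)$ node-averaged awake complexity in expectation, and in fact $\E[A_v] \le 17$ for every $v$;
\item $O(\log n)$ worst-case awake complexity whp;
\item $O(\log^2 n)$ node-averaged round complexity whp; and
\item $O(\log^2 n)$ worst-case round complexity whp.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~1 of~\cite{CGP} gives a Monte Carlo algorithm whose worst-case bounds hold always. To obtain this form, let a node give up rather than exceed $k$ phases or $6k+1$ awake rounds. The last three bounds of Theorem~\ref{thm:main} then hold always. By Lemma~\ref{lem:worst}, the execution is unchanged with probability at least $1 - n^{-\gamma}$. So the output is an MIS whp, and $\E[A_v] \le 17 + (6k+1)n^{-\gamma} = O(1)$.
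\end{remark}

\section{Conclusion}

Constant expected awake complexity for MIS follows from one rule, that colliding candidates still silence their later neighbors, and one injection. Our phases run one after another, which accounts for the $O(\log^2 n)$ rounds. We leave open whether they can be overlapped to give an equally short proof of the $O(\log n)$ round bound of~\cite{GP}.

\end{document}
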